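# The Price of Patience: Critical Discount Factors for the Unconditional Obligations of Autonomous Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Dominance Act Utilitarianism (DAU), the obligations of a weighted automaton are derived from the values of its executions. We ask which obligations an automaton can have at all, once its discount factor is fixed. We answer this for finite joint automata with $n$ agents, and for formulas that freely nest CTL\*, individual agency and unconditional individual obligation. Every such formula has a *critical discount factor*, below which it is satisfiable and above which it is not. The critical factors are exactly $0$ and the reciprocals of the weak Perron numbers in $[1,n+1]$. In particular, every discount factor in $[1/(n+1),1)$ has its own logic. We give an algorithm that computes the critical factor and decides whether it is attained. The validity of all obligation propagation patterns in this language is therefore decidable at every algebraic discount factor. The critical factor can be approximated in doubly exponential time, and approximating it is 2EXPTIME-hard.

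## 1 Introduction

An autonomous system that shares the road with people must remain subject to its obligations over a long life, including after it has violated some of them. Shea-Blymyer and Abbas [18] model such a system as a weighted *stit automaton*, and derive its obligations using Horty's Dominance Act Utilitarianism [9]. They prove several patterns by which obligations propagate in time, and they model-check obligations when utility is a discounted sum. They also suggest obtaining desired obligations by adjusting the weights.

The discount factor $\gamma$ looks like an implementation detail in this framework. However, consider the following requirements on a car.

A. The car ought to be at a safe distance at the next step, and it could fail to be.

B. Whenever A holds and the car acts optimally, A holds again one step later.

C. Whenever A holds and the car does not act optimally, A holds again $h$ steps later.

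We will see that some automaton meets these requirements if and only if $\gamma+\gamma^h\le1$. An obligation that simply persists ($h=1$) forces $\gamma\le1/2$. At $\gamma=0.99$ we need $h\ge459$, whatever the states and weights. The reason is that dominance compares *all* futures of two actions. Complying now and misbehaving forever must be worth at least as much as offending now and behaving forever, and a patient agent cannot arrange this at every step.

We therefore ask: *for which discount factors is a given specification satisfiable?* For specifications without conditional or group obligations, our contributions are to:

1. show that these discount factors form an interval, and determine exactly which endpoints occur;
2. deduce that the set of valid propagation patterns grows strictly with $\gamma$ from $1/(n+1)$ onward;
3. compute the interval, endpoint included, by solving a game that combines a parity condition with a bound on growth; and
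4. determine the complexity of approximating the endpoint.

*Paper Organization.* Section 2 defines the logic and states the main theorem. Section 3 shows how discounting restricts propagation. Section 4 turns a formula into a game, and Section 5 solves the game. Section 6 reviews related work, and Section 7 concludes.

## 2 Dominance Act Utilitarianism on Stit Automata

*Automata.* Fix agents $1,\dots,n$, with $n\ge1$. A *stit automaton* has finitely many states, labeled with atoms. At each state, each agent has a finite non-empty set of actions. A *profile* chooses one action for each agent. There are finitely many transitions $e:q\to q'$, each carrying a profile at $q$ and a real weight $w(e)$. Every profile at $q$ is carried by at least one transition from $q$. An *execution* is an infinite path $e_0e_1\ldots$, and its value is $\sum_i\gamma^iw(e_i)$, where $0<\gamma<1$.

We allow parallel transitions. They can be removed, without changing the induced stit model, by storing the last transition in the state. For $n\ge2$ we treat the joint automaton as the basic object, and do not require it to be a product of individual automata as in [18].

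*Optimal actions.* Let $\ell(q)$ and $u(q)$ be the least and greatest values of executions from $q$. The *width* of $q$ is $d(q)=u(q)-\ell(q)$. The *range* of $e:q\to q'$ is
$$I_e=w(e)+\gamma\,[\ell(q'),u(q')].$$
It has length $\gamma d(q')$, and the ranges at $q$ have convex hull $[\ell(q),u(q)]$.

For a profile $c$ at $q$, let $[\ell(c),u(c)]$ be the hull of the ranges of its transitions. A *background* $S$ for agent $\alpha$ chooses actions for the other agents. For actions $K,K'$ of $\alpha$,
$$K\preceq K'\quad\text{iff}\quad u(K,S)\le\ell(K',S)\ \text{ for every background }S.\tag{1}$$
Write $K\prec K'$ if $K\preceq K'$ and $K'\not\preceq K$. An action is *optimal* if nothing strictly dominates it. Since $\prec$ is a strict partial order, every non-optimal action is strictly dominated by an optimal one.

This is Horty's definition, as given in [18, Section 2]. (The test in Algorithm 1 of [18] differs from it when two ranges touch.) The path leading to $q$ is irrelevant, since it transforms all values by one increasing affine map.

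*Syntax and semantics.* Formulas are given by
$$A::=p\mid\alpha^*\mid\neg A\mid A\wedge A\mid \mathsf XA\mid A\,\mathsf U\,A\mid\forall A\mid[\alpha]A,$$
and are evaluated on executions. Atoms and temporal operators have their CTL\* meaning, and $\Box$ means Always.

- $\alpha^*$ holds if the first action of $\alpha$ is optimal.
- $\forall A$ holds if every execution from the same state satisfies $A$.
- $[\alpha]A$, short for $[\alpha\ cstit:A]$, holds if every execution from the same state with the same first action of $\alpha$ satisfies $A$.

The dominance ought is $\odot[\alpha]A:=\forall(\alpha^*\to A)$, and deliberative stit is $[\alpha]A\wedge\neg\forall A$. The language thus contains the grammar of [18] except for the conditional ought. It also allows every temporal operator above deontic ones, so $\forall\Box A$ says that $A$ holds throughout the model.

*Critical discount factors.* A formula is *$\gamma$-satisfiable* if it holds on some execution of some stit automaton with discount factor $\gamma$. It is *$\gamma$-valid* if its negation is not $\gamma$-satisfiable. Let $\mathrm{Sat}(A)$ be the set of $\gamma\in(0,1)$ for which $A$ is $\gamma$-satisfiable, and let $\gamma(A)=\sup\mathrm{Sat}(A)$, with $\sup\emptyset=0$. Let $N$ be $n$ plus the number of subformulas of $A$.

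A *Perron number* is a real algebraic integer $\ge1$ that exceeds the modulus of each of its other conjugates. A real $\rho\ge1$ is *weak Perron* if some positive integer power of it is Perron. Lind [11] proved that $\rho\ge1$ is weak Perron iff it is the spectral radius of a non-negative integer matrix.

**Theorem 1.** *For formulas $A$ of the above language with $n$ agents:*

*(a) $\mathrm{Sat}(A)$ is downward closed in $(0,1)$.*

*(b) The numbers $\gamma(A)$ are exactly $0$ and the reciprocals of the weak Perron numbers in $[1,n+1]$.*

*(c) One can compute the algebraic number $\gamma(A)$ and decide whether it belongs to $\mathrm{Sat}(A)$. Hence $\gamma$-satisfiability and $\gamma$-validity are decidable for algebraic $\gamma$.*

*(d) One can approximate $\gamma(A)$ within $\varepsilon$ in time $2^{2^{\mathrm{poly}(N)}}\mathrm{poly}(1/\varepsilon)$. Distinguishing $\gamma(A)=0$ from $\gamma(A)=1$ is 2EXPTIME-hard. For rational $\gamma$, $\gamma$-satisfiability is 2EXPTIME-hard and in 2NEXPTIME.*

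The proof is completed in Section 5.3.

**Corollary 2.** *Let $0<\gamma<\gamma'<1$. Every $\gamma$-valid formula is $\gamma'$-valid. The converse holds iff $\gamma'\le1/(n+1)$.*

*Proof.* Use (a), (b) and Proposition 5 below, noting that roots of positive integers are weak Perron and dense in $[1,n+1]$. ∎

## 3 Obligation Propagation Under Discounting

### 3.1 Layouts

The truth of a formula depends on the weights only through the optimal actions. We can therefore replace weights by intervals.

**Definition 3.** A *$\gamma$-layout* of an unweighted automaton assigns a compact interval $J_e$ to each transition so that
$$|J_e|\ge\gamma\,d(q')\quad\text{for every }e:q\to q'.$$
Here $d(q)$ is the length of the hull of the intervals leaving $q$. The layout determines optimal actions by (1), with $J_e$ in place of $I_e$.

**Lemma 4.** *$A$ is $\gamma$-satisfiable iff it holds somewhere in an automaton whose optimal actions are determined by a $\gamma$-layout.*

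*Proof.* The ranges $I_e$ form a $\gamma$-layout. Conversely, given a layout, translate the intervals at each $q$ so that their hull is $[0,d(q)]$. Replace each $e:q\to q'$, where $J_e=[a,b]$, by two copies with weights $a$ and $b-\gamma d(q')\ge a$. The functions $\ell=0$ and $u=d$ solve
$$\ell(q)=\min_{e:q\to q'}\big(w(e)+\gamma\ell(q')\big),\qquad u(q)=\max_{e:q\to q'}\big(w(e)+\gamma u(q')\big).$$
These equations have unique solutions, by contraction. So the ranges of the two copies have hull $J_e$, and the optimal actions are those of the layout. By induction on formulas, an execution satisfies the same formulas as its projection to the original automaton. ∎

**Proposition 5.** *$\mathrm{Sat}(A)$ is downward closed. If it is non-empty, it contains $1/(n+1)$.*

*Proof.* A $\gamma$-layout is a $\gamma'$-layout for every $\gamma'<\gamma$.

Given any model of $A$, put $J_e=[j,j+1]$, where $j$ agents act optimally in the profile of $e$. All widths are at most $n+1$, so this is a $1/(n+1)$-layout. In it, every originally non-optimal action is strictly dominated by an originally optimal one, and no originally optimal action is dominated. ∎

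Lemma 4 also bears on the other accumulation functions of [18]. Under long-run average, the range of $e:q\to q'$ is $[\ell(q'),u(q')]$. The same holds under $\min$, once the running minimum is stored in the state. These ranges form a $\gamma$-layout for every $\gamma$. So a pattern that is $\gamma$-valid for even one $\gamma$ is valid for both functions.

### 3.2 Case study: an obligation that survives its violation

Let $p$ mean "at a safe distance", and let $D:=\odot[\alpha]\mathsf Xp\wedge\exists\mathsf X\neg p$. The requirements of the Introduction are
$$R_h:=D\wedge\forall\Box(D\wedge\alpha^*\to\mathsf XD)\wedge\forall\Box(D\wedge\neg\alpha^*\to\mathsf X^hD).$$

**Proposition 6.** *For $h\ge1$, $R_h$ is $\gamma$-satisfiable iff $\gamma+\gamma^h\le1$.*

*Proof.* In a model of $R_h$, choose a reachable $D$-state $q$ of least width $y$. Some action of $\alpha$ at $q$ is not optimal, so $y>0$ and an optimal action dominates it. Fix a background, and take transitions $e$ and $e'$ for these two actions respectively. Then $I_e$ lies weakly to the left of $I_{e'}$.

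The target of $e'$ satisfies $D$, so $|I_{e'}|\ge\gamma y$. Every path of length $h$ starting with $e$ ends in a $D$-state, and $d(q_1)\ge\gamma d(q_2)$ for every transition $q_1\to q_2$. So $|I_e|\ge\gamma^hy$. Hence $y\ge(\gamma+\gamma^h)y$.

Conversely, take states $v_0,\dots,v_h$, with $p$ false only at $v_1$. At $v_0$ and $v_h$, agent $\alpha$ has two actions. One leads to $v_0$ with interval $[1-\gamma,1]$, and the other to $v_1$ with interval $[0,1-\gamma]$. For $1\le i<h$, the only transition from $v_i$ leads to $v_{i+1}$, with interval $[0,\gamma^{h-i}]$. Other agents have one action. If $\gamma^h\le1-\gamma$, this is a $\gamma$-layout, and $R_h$ holds at $v_0$. ∎

### 3.3 Realizing every weak Perron number

Let $H$ be a finite directed multigraph with adjacency matrix $M$. Assume its out-degrees lie between $1$ and $n+1$, and that all vertices are reachable from a root. We use the vertices as atoms. For a vertex $s$ with successor list $s_0,\dots,s_m$, let $B_s$ be the conjunction of

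- $([\alpha]\mathsf Xp_\alpha\vee[\alpha]\mathsf X\neg p_\alpha)\wedge\odot[\alpha]\mathsf Xp_\alpha\wedge\exists\mathsf X\neg p_\alpha$, for $1\le\alpha\le m$;
- $\mathsf X(\text{exactly }i\text{ of }p_1,\dots,p_m\text{ hold}\to s_i)$, for $0\le i\le m$.

Put $A_H:=\mathit{root}\wedge\forall\Box\bigwedge_s(s\to B_s)$. The formula under $\forall\Box$ belongs to the original grammar of [18].

**Lemma 7.** *If $\gamma My\le y$ for some positive vector $y$, then $A_H$ is $\gamma$-satisfiable. If $A_H$ is $\gamma$-satisfiable, then $\gamma My\le y$ for some $y\ge0$ that is positive at every vertex of out-degree at least two.*

*Proof.* For the first claim, use states $(s,X)$, where $X$ is a set of agents. Label $(s,X)$ with $s$ and with $p_\alpha$ for $\alpha\in X$. Each agent $\alpha\le m$ chooses *yes* or *no*, and the others have one action. Place intervals $J_0,\dots,J_m$ end to end, with $|J_i|=\gamma y(s_i)$. If the set $X'$ says yes and $|X'|=i$, move to $(s_i,X')$ with interval $J_i$. The width of $(s,X)$ is at most $y(s)$, so this is a layout. In it, yes strictly dominates no, so $A_H$ holds.

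For the second claim, consider a reachable state labeled $s$. Each $\alpha\le m$ has an action guaranteeing $\mathsf X\neg p_\alpha$. It is strictly dominated by an optimal action, which guarantees $\mathsf Xp_\alpha$. Switch the agents from the former action to the latter, one at a time. This gives transitions $e_0,\dots,e_m$, each with its range weakly to the left of the next, such that the target of $e_i$ is labeled $s_i$.

So every vertex labels a reachable state. Let $y(s)$ be the least width of a reachable state labeled $s$. Then $\gamma\sum_iy(s_i)\le y(s)$, and $y(s)>0$ if $m\ge1$. ∎

**Proposition 8.** *For every weak Perron $\rho\in(1,n+1]$, some $H$ has $\mathrm{Sat}(A_H)=(0,1/\rho]$.*

*Proof.* We first find a strongly connected $H$ with spectral radius $\rho$. For $\rho=n+1$, take one vertex with $n+1$ loops.

Otherwise, take a non-negative integer matrix $M_0$ with spectral radius $\rho$. For large $h$, all row sums of $M_0^h$ are at most $(n+1)^h$. At each index $i$, root a tree of out-degree at most $n+1$ with $\sum_j(M_0^h)_{ij}$ leaves at depth $h$. Identify $(M_0^h)_{ij}$ of these leaves with $j$. The resulting graph has spectral radius $\rho$, and so does one of its strongly connected components. Let $H$ be that component.

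The right Perron vector of $H$ and Lemma 7 give satisfiability for $\gamma\le1/\rho$. Conversely, since $\rho>1$, some vertex has out-degree at least two. So the vector $y$ given by Lemma 7 is non-zero. Multiplying $\gamma My\le y$ by the positive left Perron vector gives $\gamma\rho\le1$. ∎

The endpoint is not always attained. Take the successor lists $s:(s,t)$, $t:(s,a)$, $a:(b,b)$ and $b:(b)$, with root $s$. Lemma 7 requires $y(s)\ge(\gamma+\gamma^2)y(s)+\gamma^2y(a)$ with $y(a)>0$, so $\gamma+\gamma^2<1$. Conversely, under this condition we can take $y(b)=1$, $y(a)=2$, $y(t)=\gamma(y(s)+2)$ and $y(s)$ large. So $\mathrm{Sat}(A_H)$ is the open interval $(0,(\sqrt5-1)/2)$.

## 4 From Formulas to Growth Games

We now fix an arbitrary formula $A$. We describe its models one state at a time, bound the size of each description, and assemble the descriptions into a game.

### 4.1 Letters and scenes

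The *basic* formulas are the atoms of $A$, the formulas $\alpha^*$, and the *modal* subformulas $\forall B$ and $[\alpha]B$ of $A$. We call $B$ the *body*. Every subformula of $A$ is an LTL formula over basic formulas.

An LTL formula with $m$ subformulas has a Büchi automaton with $2^{O(m)}$ states [20]. Let $\mathcal N$ be the disjoint union of such automata for $A$ and for the negated body of each modal formula $\mu$. Call their initial states $z_A$ and $z_\mu$, and assume that these have no incoming transitions. The state set $Z$ of $\mathcal N$ has size $2^{O(N)}$.

A *letter* is a pair $(\Phi,g)$. Here $\Phi$ is a set of basic formulas, and $g$ is a partial map on $Z$ such that each $(z,\Phi,g(z))$ is a transition of $\mathcal N$. The letter *covers* the states in the domain of $g$. In an infinite word of letters $(\Phi_j,g_j)$, a *thread* is an infinite sequence $z_i,z_{i+1},\ldots$ with $z_{j+1}=g_j(z_j)$, starting at any index $i$. The word is *good* if:

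- **(G1)** for every $i$ and every modal $\mu\in\Phi_i$, the body of $\mu$ holds on $\Phi_i\Phi_{i+1}\ldots$;
- **(G2)** every thread visits accepting states infinitely often.

A Büchi automaton with $m=2^{O(N)}$ states can guess a violation of either condition. It has an equivalent deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities [17]. Complementing gives a deterministic parity automaton $\mathcal D$ for the good words. A run accepts if its greatest recurring priority is even.

A *scene* consists of finite non-empty action sets for the agents and finitely many *edges*. Each edge carries a profile, a letter and a compact interval, and every profile has an edge. Optimal actions are determined by (1). A profile, action or scene covers whatever its edges cover. We require:

- **(S1)** All edges agree on atoms and on formulas $\forall B$. Edges with the same action of $\alpha$ agree on formulas $[\alpha]B$. An edge is labeled $\alpha^*$ iff its action of $\alpha$ is optimal.
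- **(S2)** If the edges lack $\mu=\forall B$, the scene covers $z_\mu$. If the edges of an action of $\alpha$ lack $\mu=[\alpha]B$, that action covers $z_\mu$.

**Lemma 9.** *For every scene there is a scene with $2^{O(N^2)}$ edges that covers the same states, and in which each edge copies the letter and interval of an original edge.*

We call scenes within this bound *small*. The difficulty is that deleting an action of one agent can create a dominance for another.

*Proof.* First keep at most $|Z|+2$ edges for each profile $c$, preserving $\ell(c)$, $u(c)$ and the states that $c$ covers. For each action $K$, let $K^0=K$. Let $K^1=K$ if $K$ is optimal, and otherwise let $K^1$ be an optimal action strictly dominating $K$.

If $n=1$, keep one arbitrary action and one covering action for each covered $z$. Also keep $K^1$ for each of these actions $K$. Optimality is unchanged, and we are done. From now on, $n\ge2$.

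*Types and lists.* For a profile $c$ and $b\in\{0,1\}^n$, define $c^b$ componentwise. The *type* of an action $K$ of $\alpha$ records whether $K$ is optimal, and which formulas $[\alpha]B$ label $K^0$ and $K^1$. Each agent has $2^{O(N)}$ types. The type of a profile is the tuple of its actions' types.

For each tuple $t$ of occurring types, choose a list $\Lambda_t$ of at most $C=2^n(|Z|+2)+n$ profiles of type $t$. Among the profiles of type $t$, it must contain:

- for each $b$, one minimizing $\ell(c^b)$ and one maximizing $u(c^b)$;
- for each $b$ and $z$, one for which $c^b$ covers $z$, if there is one;
- for each $\alpha$, one $(K,S)$ with $\ell(K,S)<u(K^1,S)$, if there is one.

*The new scene.* The actions of $\alpha$ are triples $(\tau,j,\beta)$, consisting of an occurring type, an index $j\in\{1,\dots,\nu\}$ and a bit. For each type tuple $t$ and index tuple $\mathbf j$, we pick $c(t,\mathbf j)\in\Lambda_t$. The new profile $(t,\mathbf j,b)$ receives copies of the edges of $c(t,\mathbf j)^b$. We require:

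> $(*)$ For each agent, each two distinct pairs $(\tau,j)\ne(\tau',j')$, each tuple $\sigma$ of the other agents' types, and all $c\in\Lambda_{\tau\sigma}$ and $c'\in\Lambda_{\tau'\sigma}$, some tuple $\mathbf i$ of the other agents' indices has $c(\tau\sigma,j\mathbf i)=c$ and $c(\tau'\sigma,j'\mathbf i)=c'$.

Make the picks independently and uniformly. Since $n\ge2$, there are at least $\nu$ tuples $\mathbf i$, so each requirement fails with probability at most $(1-C^{-2})^\nu$. There are at most $2^{O(N^2)}\nu^2C^2$ requirements. Hence $(*)$ can be met with $2\le\nu\le2^{O(N)}$, which gives the size bound.

By $(*)$, each listed profile is picked somewhere with any prescribed index of any one agent. So the same states are covered. If $(\tau,j,\beta)$ lacks $\mu=[\alpha]B$, take an old $K$ of type $\tau$. Some $(K^\beta,S)$ covers $z_\mu$, so a listed profile supplies a covering edge for $(\tau,j,\beta)$. This proves (S2). The agreement clauses of (S1) follow from the definition of types.

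*Actions lacking $\alpha^*$ are not optimal.* Such an action is $(\tau,j,0)$ with $\tau$ a non-optimal type. It is dominated by $(\tau,j,1)$, because $K\preceq K^1$ for every $K$ of type $\tau$. The third kind of listed profile makes the dominance strict.

*Actions labeled $\alpha^*$ are optimal.* Let $a=(\tau,j,\beta)$ be labeled $\alpha^*$, and suppose $a\preceq a'=(\tau',j',\beta')$ with $a'\ne a$. We show $a'\preceq a$.

Case 1: $(\tau,j)=(\tau',j')$. If $\tau$ were non-optimal, the previous paragraph would give $a'\prec a$, contradicting $a\preceq a'$. So $\tau$ is optimal. Then $a$ and $a'$ have identical intervals in every background, and $a'\preceq a$.

Case 2: the pairs differ. Fix types $\sigma$ and bits for the other agents. Let $b$ and $b'$ extend these bits by $\beta$ and $\beta'$. Applying $(*)$ to the listed extremes gives
$$\bar u:=\max_{c\text{ of type }\tau\sigma}u(c^b)\ \le\ \min_{c\text{ of type }\tau'\sigma}\ell(c^{b'})=:\underline\ell.\tag{2}$$
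Take the others' bits to be zero and let $\sigma$ vary. Then (2) shows that $K^\beta\preceq K'^{\beta'}$ for all old $K,K'$ of types $\tau,\tau'$. Since $K^\beta$ is optimal, the reverse dominance holds too. So in every old background, these two actions have the same one-point range.

Now return to arbitrary $\sigma$ and bits. For $S$ of type $\sigma$, the profiles $(K,S)^b$ and $(K',S)^{b'}$ have the same one-point range $\{v\}$, and $\underline\ell\le v\le\bar u$. By (2), all these points coincide. Thus $a$ and $a'$ have the same one-point range in every new background, and $a'\preceq a$. ∎

### 4.2 The game

**Definition 10.** A *growth game* $G$ has finitely many positions, each with a non-negative integer priority and a finite set of moves. A *move* is a finite set of edges pointing to positions, together with a family of sets of these edges, called *blocks*. The empty set is always a block. A position may have no moves, and a move may have no edges.

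A *plan* is a finite graph whose nodes lie over positions and inherit their priorities. Each node $v$ selects a move of its position. For each edge $e$ of the move, it has a successor $ve$ over the position to which $e$ points. For $r>1$, an *$r$-plan* also has *budgets* $x(v)>0$ with
$$\sum_{e\in E}x(ve)\le r\,x(v)\quad\text{for every node }v\text{ and block }E\text{ of its move}.\tag{3}$$
A cycle is *even* if its greatest priority is even. A plan is *winning* if all its cycles are even. $\mathrm{Win}_r(G)$ is the set of positions that occur in winning $r$-plans.

The game $G_A$ has a *sink*, with priority $0$ and one move without edges. Its other positions are triples $(\delta,Y,f)$. Here $\delta$ is a state of $\mathcal D$ and supplies the priority, $Y\subseteq Z$, and $f\in\{\mathit{flat},\mathit{wide}\}$.

The moves at $(\delta,Y,f)$ are the small scenes covering $Y$. If $f$ is flat, all their intervals must be the same single point. Scenes are identified up to renaming and order-preserving changes of endpoints. A scene becomes a move as follows.

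- An edge with letter $(\Phi,g)$ points to $(\delta',\mathrm{range}(g),f')$. Here $\delta'$ is the successor of $\delta$ on that letter, and $f'$ is flat iff the edge's interval is a point.
- For each two consecutive endpoints $a<a'$ of the scene, we add a *padding* edge to the sink, with interval $[a,a']$.
- A block is any set of edges whose intervals have positive length and pairwise disjoint interiors.

The two *initial* positions are $(\delta_0,\{z_A\},f)$, where $\delta_0$ is the initial state of $\mathcal D$. The game can be built in time $2^{2^{O(N^2)}}$, and its priorities are at most $2^{O(N)}$.

**Proposition 11.** *$A$ is $\gamma$-satisfiable iff an initial position lies in $\mathrm{Win}_{1/\gamma}(G_A)$.*

*Proof.* ($\Rightarrow$) Let $A$ hold on an execution from $q_0$ in an automaton $T$. The truth of a basic formula depends only on the first transition $e$. Let $\Phi_e$ be the set of those that are true.

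In the product of $T$ and $\mathcal N$, call $(q,z)$ *live* if it starts an accepting run. We define the maps $g_e$ as follows, leaving them undefined elsewhere.

- For each live $(q,z)$ with $z$ not initial, choose a shortest non-empty path to a live accepting pair. If its first step uses $e$ and reaches $z'$, put $g_e(z)=z'$.
- For each initial $z$ and each $e$ along which $z$ can step to a live pair $(q',z')$, put $g_e(z)=z'$ for one such $z'$.

After its first step, a thread follows shortest paths to accepting states. So every execution spells a good word. The transitions at each state, with their ranges, form a scene. The scene at $q_0$ covers $z_A$, and the scene at the target of $e$ covers $\mathrm{range}(g_e)$. Replace each scene by a small one, using Lemma 9.

The plan has a sink node and the nodes $(q,\delta,Y)$ reachable from $(q_0,\delta_0,\{z_A\})$. Such a node is flat iff $d(q)=0$, and it selects the small scene of $q$. A copy of $e:q\to q'$ leads to the appropriate node with state $q'$. Infinite paths spell words of executions of $T$, so all cycles are even.

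Give $(q,\delta,Y)$ the budget $d(q)$ if this is positive, and $1$ otherwise. Give the sink a sufficiently small budget. Then $\gamma x(ve)$ is at most the length of the interval of $e$, for every edge $e$ in a block. The intervals of a block have disjoint interiors and lie in $[\ell(q),u(q)]$. Hence (3) holds with $r=1/\gamma$.

($\Leftarrow$) Restrict a winning $(1/\gamma)$-plan to the nodes reachable from an initial one. Dropping sinks and padding leaves an unweighted automaton, labeled according to (S1).

For an endpoint $a$ of the scene at $v$, define
$$\varphi_v(a)=\gamma\max_E\sum_{e\in E}x(ve),$$
where $E$ ranges over the blocks whose intervals lie in $(-\infty,a]$. The padding edges make $\varphi_v$ strictly increasing, and (3) gives $0\le\varphi_v\le x(v)$. Replace each interval $[a,a']$ by $[\varphi_v(a),\varphi_v(a')]$. Optimal actions are unchanged, and $d(v)\le x(v)$.

If $a<a'$, the new interval of the edge $e$ has length at least $\gamma x(ve)\ge\gamma d(ve)$. If $a=a'$, then $ve$ is flat and $d(ve)=0$. So we have a $\gamma$-layout.

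Executions from the initial node spell good words. Goodness passes to suffixes, so all executions do. Every scene covers its set $Y$. Hence an edge covering $z$ extends to an execution with a thread from $z$, and this thread is an accepting run by (G2).

We claim that a basic formula holds on an execution iff it labels the first edge. For atoms and $\alpha^*$, this is (S1). For modal $\mu$ we use induction. If $\mu$ labels the edge, then (S1) and (G1) give its body on all the relevant executions. If not, (S2) yields a relevant execution accepted from $z_\mu$, on which the body fails.

Finally, the initial scene covers $z_A$, so some execution satisfies $A$. Lemma 4 completes the proof. ∎

## 5 Solving Growth Games

Let $|G|$ be the number of positions, and let $k\ge1$ bound the number of edges in a move. *Deleting* a set of positions also removes every move with an edge into that set. *Freezing* a set $X$ gives each of its positions priority $0$ and a single move without edges. We write $G/X$ for the frozen game.

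Deletion never enlarges $\mathrm{Win}_r$, and deleting positions outside $\mathrm{Win}_r$ preserves it. Freezing never shrinks it.

### 5.1 Frugal plans

A winning plan may need many nodes over one position. We first study a relaxation that does not.

An edge of an $r$-plan is *slack* if (3) is strict for every block containing it. The plan is *frugal* if every cycle without slack edges is even. Let $\mathrm{Fr}_r(G)\supseteq\mathrm{Win}_r(G)$ be the set of positions occurring in frugal $r$-plans. A plan is *positional* if it has at most one node over each position.

**Lemma 12.** *A single positional frugal $r$-plan contains all of $\mathrm{Fr}_r(G)$.*

*Proof.* Take a disjoint union of frugal plans containing all these positions. For odd $\pi$, consider the paths from $v$ that use no slack edge and no priority above $\pi$. Let $m_\pi(v)$ be the greatest number of visits to priority $\pi$ on such a path, or $0$ if there is none. This is finite by frugality. List these numbers as a vector $m(v)$, with $\pi$ decreasing. Every non-slack edge $v\to v'$ satisfies:

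> $(\dagger)$ Restricted to the indices at least the priority of $v$, we have $m(v)\ge m(v')$ lexicographically, strictly if that priority is odd.

Conversely, a cycle whose edges satisfy $(\dagger)$ is even. Otherwise the prefix of $m$ down to its greatest priority would strictly decrease around it.

Over each position, keep a node with lexicographically least $(x,m)$. Redirect all edges to the kept nodes. Successors' budgets do not increase, so (3) persists.

An edge that is now non-slack lies in a block where (3) is now an equality. That block had equality before, and none of its budgets dropped. So the edge was non-slack before, and its new target has the same $x$ and no larger $m$. Thus $(\dagger)$ persists, and the new plan is frugal. ∎

Let $\mathcal R$ be the finite set of spectral radii of non-negative integer matrices of order at most $|G|$ with row sums at most $k$.

**Lemma 13.** *$\mathrm{Fr}_r(G)$ is computable for algebraic $r$. It is constant on each interval of $(1,\infty)\setminus\mathcal R$.*

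*Proof.* Enumerate the positional plans, together with the sets of edges whose removal leaves only even cycles. Budgets that satisfy (3) and make those edges slack are the solutions of a system of strict and weak linear inequalities. By Lemma 12, solving these systems computes $\mathrm{Fr}_r(G)$.

Now fix a positional plan. Choosing one block at each node gives a matrix $M$, where $M_{vv'}$ counts the edges of the chosen block at $v$ that lead to $v'$. It suffices to show that, for $r\notin\mathcal R$, frugal budgets exist iff every such $M$ has spectral radius below $r$.

Budgets give $Mx\le rx$ with $x>0$. So the radius is at most $r$, and it differs from $r$.

Conversely, choose $M$ maximizing the sum of the entries of $x=(I-M/r)^{-1}\mathbf 1$. Suppose some block had a larger $x$-sum than the chosen one at its node. Switching to it would give $M'$ with $\mathbf 1+M'x/r\ge x$, strictly in one entry. Iterating would give $(I-M'/r)^{-1}\mathbf 1\ge x$, strictly in one entry, a contradiction. So every block at $v$ has sum at most $r(x(v)-1)$, and all edges are slack. ∎

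**Lemma 14.** *Given rational $r>1$ and $0<\varepsilon\le1$, one can compute a set between $\mathrm{Fr}_r(G)$ and $\mathrm{Fr}_{r+\varepsilon}(G)$ in time polynomial in the input size, $r$ and $1/\varepsilon$.*

*Proof.* Put $\kappa=\max(r,2k/\varepsilon)$. Choose a polynomially bounded $t\ge1$ with $\kappa^{|G|}(r+\varepsilon/2)^t<(r+\varepsilon)^t$. Compute $y_0=\mathbf 1$ and
$$y_{j+1}(s)=\max\Big(1,\ \min_{\text{moves at }s}\ \max_E\sum_{e\in E}y_j(\mathrm{target}(e))\Big),$$
where $\min\emptyset=\infty$. Delete the positions with $y_t(s)\ge(r+\varepsilon)^t$. Repeat until nothing is deleted, and return the remaining positions.

*No position of $\mathrm{Fr}_r(G)$ is deleted.* Sort the budgets $x$ of the plan in Lemma 12, and reduce each consecutive ratio exceeding $\kappa$ to $\kappa$. Normalize the result $x'$ so that $1\le x'\le\kappa^{|G|}$.

For an edge $e$ in a block at $v$, we have $x(ve)\le\kappa x(v)$. So either the ratio of these two budgets is unchanged, or $x'(ve)\le x'(v)/\kappa$. Hence $x'$ satisfies (3) with $r+k/\kappa\le r+\varepsilon/2$ in place of $r$. By induction, $y_j\le(r+\varepsilon/2)^jx'$ on the plan, in every round. The choice of $t$ gives the claim.

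*All remaining positions lie in $\mathrm{Fr}_{r+\varepsilon}(G)$.* Each has a move. Choose $1<r_1<r+\varepsilon$ with $y_t<r_1^t$ everywhere. Use nodes $(s,j)$ for $1\le j\le t$, with budgets $y_j(s)/r_1^j$. The node $(s,j)$ selects a minimizing move in the definition of $y_j(s)$. Its edges go to level $j-1$, or to level $t$ if $j=1$. Budgets at level $t$ are below $1$, so (3) holds with $r_1$. Thus all edges are slack for $r+\varepsilon$. ∎

### 5.2 The algorithm

Algorithm 1 uses a subroutine $F$ that computes or approximates the frugal positions of a game.

```
Algorithm 1: Solve(G)
  if G has no positions: return ∅
  π := the greatest priority;  U := the positions of priority π
  if π = 0: return F(G)
  if π is even:
      loop
          X := F(G) ∩ Solve(G/U)
          if X contains every position of G: return X
          delete the positions outside X from G and from U
  if π is odd:
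      W := ∅
      loop
          G' := G/W with the positions of U∖W deleted
          W' := W ∪ Solve(G') ∪ {s : some move at s has all its edges into W}
          if W' = W: return W
          W := W'
```

Each loop runs at most $|G|+1$ times, and recursive calls have a smaller greatest priority. So there are at most $(|G|+2)^{\pi+1}$ calls to $F$.

**Proposition 15.**

*(i) If every call satisfies $F(\cdot)\supseteq\mathrm{Fr}_r(\cdot)$, then $\mathrm{Solve}(G)\supseteq\mathrm{Win}_r(G)$.*

*(ii) If every call satisfies $F(\cdot)\subseteq\mathrm{Fr}_r(\cdot)$, then $\mathrm{Solve}(G)\subseteq\mathrm{Win}_r(G)$.*

*Proof.* We use induction on $\pi$. For $\pi=0$, every plan is winning and both claims are immediate.

Case 1: $\pi>0$ is even. For (i), a position of $\mathrm{Win}_r(G)$ lies in both $\mathrm{Fr}_r(G)$ and $\mathrm{Win}_r(G/U)$. So it is never deleted.

For (ii), consider the final game $G$, which we may assume non-empty. It has a winning $r$-plan $P_1$ for $G/U$ and a positional frugal $r$-plan $P_2$ for $G$, each containing all positions. Call their budgets $x_1$ and $x_2$. We alternate between them, using $P_2$ to save up the budget that $P_1$ needs.

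Choose $\theta>1$ such that (3) still holds in $P_2$ when the terms of slack edges are multiplied by $\theta$. Then choose $\eta>0$ and an integer $h\ge1$ with
$$\eta\max x_2\le\min x_1,\qquad\eta\,\theta^h\min x_2\ge\max x_1.$$
The new plan has the nodes of $P_1$ that are not over $U$, with their budgets. It also has $h$ layers of copies of $P_2$, in which $(s,j)$ has budget $\eta\theta^jx_2(s)$, for $0\le j<h$. The *entry* of a position $s$ is $(s,0)$ if $s\in U$, and a fixed node of $P_1$ over $s$ otherwise. Edges are routed as follows.

- Edges of $P_1$ into nodes over $U$ go to the corresponding entries.
- Non-slack edges of $P_2$ stay in their layer.
- Slack edges of $P_2$ go to the next layer. From the last layer, they go to the entries of their targets.

The choices of $\theta,\eta,h$ give (3). A cycle inside $P_1$ is even. So is a cycle of non-slack edges inside one layer. Every other cycle passes through the entry of a position in $U$, so its greatest priority is $\pi$. The plan is therefore winning.

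Case 2: $\pi$ is odd. For (ii), we maintain $W\subseteq\mathrm{Win}_r(G)$. Given a winning plan for $G'$, redirect the edges entering frozen nodes into winning plans for $W$ in $G$. Scale the budgets of those plans down until (3) holds. This creates no new cycles. A position with a move entirely into $W$ is handled in the same way.

For (i), suppose that at termination some winning $r$-plan has nodes outside $W$. Take a bottom strongly connected component of the subgraph on those nodes. All edges leaving it enter $W$.

If the component has no cycle, it is one node with all its edges into $W$. Its position would have been added to $W$. Otherwise, each of its nodes lies on a cycle, so none lies over $U$. The component and its frozen successors then form a winning $r$-plan for $G'$. By induction, its positions would have been added. Both cases contradict termination. ∎

### 5.3 Proof of Theorem 1

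Part (a) is Proposition 5.

For (b) and (c), run Algorithm 1 on $G_A$ with $F=\mathrm{Fr}_r$. By Propositions 11 and 15, its output determines whether $1/r\in\mathrm{Sat}(A)$. Every game it visits has at most $|G_A|$ positions and at most $k$ edges per move. So by Lemma 13, the output is constant on each interval of $(1,\infty)\setminus\mathcal R$.

If $\mathrm{Sat}(A)\ne\emptyset$, it follows that $1/\gamma(A)\in\mathcal R\cup\{1\}$. This number is weak Perron by Lind's theorem, and at most $n+1$ by Proposition 5. Conversely, a contradiction and a tautology have critical factors $0$ and $1$, and Proposition 8 supplies the remaining values. This proves (b).

For (c), run the algorithm at every point of $\mathcal R$ above $1$, and at one rational point in each interval of $(1,\infty)\setminus\mathcal R$. These finitely many runs determine $\mathrm{Sat}(A)$.

For (d), assume that $1/\varepsilon$ is an integer, and take $F$ from Lemma 14. Run the algorithm for $r=1+\varepsilon,1+2\varepsilon,\dots,n+1$. Each output lies between $\mathrm{Win}_r$ and $\mathrm{Win}_{r+\varepsilon}$. If no output contains an initial position, then $\gamma(A)=0$ by Proposition 5. Otherwise the first successful $r$ is within $\varepsilon$ of $1/\gamma(A)$, so $1/r$ is within $\varepsilon$ of $\gamma(A)$. The time bound follows because $G_A$ has doubly exponential size and only exponentially large priorities.

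For rational $\gamma$, implement each call to $F$ by guessing a positional plan and its slack edges, and checking the guess by linear programming. Proposition 15(ii) excludes false acceptance. Lemma 12 and Proposition 15(i) show that the right guesses succeed. This gives membership in 2NEXPTIME.

Finally, the truth of a CTL\* formula does not depend on weights, and a satisfiable one has a finite model [8]. So its $\mathrm{Sat}$ is $(0,1)$ if it is satisfiable and empty otherwise. CTL\* satisfiability is 2EXPTIME-hard [19], which gives both lower bounds. ∎

## 6 Related Work

**Deontic stit logic.** Murakami [16] axiomatized the atemporal dominance ought and proved it decidable. Lyon and van Berkel [12] gave a proof-search procedure for it. Shea-Blymyer and Abbas [18] check a given automaton, whereas Theorem 1 quantifies over all automata with a given discount factor.

**Temporal propagation.** Propagation patterns are studied by Broersen and Brunel [6] and in [18]. The closest precursor of our question is due to van Berkel and Lyon [5]. They axiomatize a temporal deontic stit logic whose utilities need not be constant along histories, and they argue that binary utilities are problematic once time is present. Theorem 1 determines the restriction imposed by discounted real utilities.

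**Expressivity of rewards.** Abel et al. [1] exhibit tasks that no Markov reward expresses in a given environment. Our obstructions hold for every finite state space. The link between nested disjoint intervals and spectral radii in Section 3.3 is familiar from the graph-directed constructions of Mauldin and Williams [14].

**Algorithmic aspects.** The use of determinization in Section 4 follows the CTL\* procedure of Emerson and Sistla [8]. Without priorities, growth games are a variant of the entropy games of Asarin et al. [4]. The spectral and value-iteration arguments of Lemmas 13 and 14 adapt known techniques for those games [2, 3, 4].

Frugal plans are modeled on the good-for-energy strategies of Chatterjee and Doyen [7], as is the alternation between saving and spending. In their games a resource follows one play, while here it is divided among branches. Condition $(\dagger)$ is Jurdziński's progress measure [10]. The recursion on priorities follows McNaughton [15] and Zielonka [21]. For background on Perron numbers and Perron–Frobenius theory, see [13].

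## 7 Conclusions

Choosing a discount factor already decides which obligations a system can have. For unconditional individual obligations on finite joint automata, this restriction is a computable interval whose possible endpoints we have determined. A designer can thus learn, before searching for weights, whether any automaton meets a specification at the intended discount factor.

Our arguments do not cover conditional obligations, group obligations, or automata required to be products of individual ones. Conditional obligations depend on more than the extreme values of an action, so Lemma 4 does not apply to them. We also leave a gap between 2EXPTIME and 2NEXPTIME for exact satisfiability at a rational discount factor.
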